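# Stein variational inversion with self-trained reduced bases: a finite-particle descent lemma and dimension-independent rates for holomorphic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stein variational reduced basis method (SVRB) of Chen and Ghattas, a reduced model is trained on the particles that it moves. We prove a descent lemma for finitely many particles that permits such feedback. On the cube $[-1,1]^d$, small displacement fields may be chosen from a weighted space of analytic fields by any history-dependent rule, provided the particles occasionally receive a small random perturbation. The lemma bounds the time-averaged squared kernel Stein discrepancy under adversarial gradient errors, also with preconditioning or momentum. Without the perturbation this bound is false.

We then analyze a version of SVRB with a residual-based indicator and a kernel adapted to the cube. The prior is uniform, and the PDE is holomorphic and coercive on a polydisc whose inverse radii are $p$-summable, $p<1$. With high probability the method stops after $O(\delta^{-2})$ steps and $O(\delta^{-p/(2-p)}\log(2/\delta))$ snapshots. Unweighted averages over the final particles then give the posterior expectations of all bounded holomorphic functions to accuracy $O(\delta)$. With rounded snapshot parameters and no perturbation, $O(\delta^{-2})$ particles suffice. With the perturbation, $O(\delta^{-(1+p)/(1-p)}\log(2/\delta))$ suffice, which improves on the Monte Carlo order for $p<1/3$. The constants depend on the noise level, but not on the parameter dimension or the mesh.

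## 1. Introduction

Predictions made with a partial differential equation (PDE) often depend on coefficients that can be observed only indirectly. Bayesian inversion describes what the observations reveal about these coefficients by a posterior distribution. Computing with this distribution is difficult when it is non-Gaussian, when there are many parameters, and when each evaluation of its density requires a large PDE solve.

Stein variational gradient descent (SVGD) [14] approximates the posterior by $M$ interacting particles. For infinitely many particles, a descent lemma for the Kullback–Leibler (KL) divergence gives convergence in kernel Stein discrepancy (KSD) [13]. An empirical measure has infinite KL divergence, so finite $M$ needs other arguments. The first rate was obtained in [17]. The order $M^{-1/2}$ was reached in [3], through the entropy of the joint law of the particles, and under weaker assumptions in [15]. Recent work treats regularized dynamics [12], added Langevin noise [4], and propagation of chaos uniformly in time [2, 18]. These analyses use the exact gradient of the log-posterior.

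In PDE problems this gradient is usually approximated. Prescribed hierarchies of approximations are analyzed in [1, 20]. It is often more economical to train the approximation on the sampler's own states, as in [8] for Markov chains and in [22] for SVGD with neural networks. Chen and Ghattas [6] train a goal-oriented reduced basis on the SVGD particles. They bound the posterior error by reduced basis errors averaged over the exact posterior, and the particle error by a recursion whose constants may grow exponentially with the number of steps. They leave open a joint analysis of particles, iterations and reduced basis errors [6, Section 7, item (iv)].

The obstacle is feedback. The reduced model depends discontinuously on the whole history of the particles. An iteration is therefore no longer a fixed injective map of the configuration space, and the joint entropy argument does not apply. The obstacle is real: one step with arbitrarily small gradient errors can trap SVGD forever (Proposition 6.1).

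This paper has two main results.

1. **A descent lemma under arbitrary feedback (Theorem 5.3).** Suppose the particles are moved on a cube by small analytic fields, and are slightly perturbed each time the accumulated step length reaches a fixed threshold. Then the empirical Stein direction obeys the summed descent inequality of a smooth function that is bounded below, up to a gradient error that tends to zero with $M$. Nothing is assumed about how the fields depend on the past. Bounds for inexact, preconditioned and momentum iterations follow by the usual arguments of optimization.

2. **Convergence and cost of SVRB (Theorem 5.9).** For uniform priors and holomorphic coercive problems, we bound the error in posterior expectations and the numbers of particles, steps and snapshots, independently of the dimension. For example, consider an affine diffusion coefficient whose terms decay like $j^{-\sigma}$, $\sigma>2$, and whose mean dominates their sum. Up to an arbitrarily small loss in the exponents, the perturbed method has error $O(M^{-1+2/\sigma})$, and accuracy $\delta$ takes $O(\delta^{-1/(2\sigma-3)})$ snapshots. No log-concavity or warm start is needed.

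Our algorithm keeps the corrected potential of [6] and its greedy training on the particles. It changes the kernel, the error indicator and the stopping test, and uses a constant step. It also either perturbs the particles or rounds the snapshot parameters. Our hypotheses are stronger than those of [6] and exclude Gaussian priors. The rates concern unweighted Stein particles; likelihood-weighted quadratures can reach higher orders for holomorphic problems [10].

Several ingredients come from earlier work. Comparing forward and reversed path measures under feedback is the idea behind the inequalities of Sagawa and Ueda [16], and mixing over a net is familiar from minimum complexity estimation [5]. The unperturbed case combines a pathwise form of the argument of [3] with sample compression [11]. The snapshot count uses the determinant estimate of [9], whose validity for non-greedy sequences is exploited in [21].

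Sections 2–4 describe the inverse problem, the particle method and the reduced model. Section 5 contains the error estimates, Section 6 gives examples, and Section 7 concludes. A covering lemma is proved in Appendix A.

## 2. Bayesian inversion

Let $\Theta=[-1,1]^d$ carry the uniform prior $\mu_0$, with density $\pi_0=2^{-d}$. For data $y\in\mathbb R^s$, a parameter-to-observable map $\theta\mapsto\mathcal O(u(\theta))$, and Gaussian noise with covariance $\Gamma$, the potential and the posterior are
$$
\eta(\theta)=\tfrac12\,(y-\mathcal O(u(\theta)))^T\Gamma^{-1}(y-\mathcal O(u(\theta))),\qquad d\mu_y\propto e^{-\eta}\,d\mu_0 .
$$

**Assumption 2.1.** We are given radii $R_j\ge R_*>1$ and $p\in(0,1)$ such that $q_j=1/R_j$ satisfies $\sum_{j=1}^d q_j^p\le N_*$.

Constants $c,C>0$ depend only on $p,R_*,N_*$, until Section 5.3 enlarges this list. A constant $C_d$ may also depend on $d$. We set
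$$
b_j=q_j^{1-p/2},\qquad p'=\frac{2p}{2-p}<2,\qquad\text{so that}\quad b_j^{p'}=q_j^p .
$$

Two elementary facts will be used repeatedly. First, fix $a>1$ with $aR_*^{-p}<1$. In multi-index notation,
$$
\sum_{\nu\in\mathbb N_0^d}a^{|\nu|}q^{p\nu}=\prod_j(1-aq_j^p)^{-1}\le C. \tag{2.1}
$$
Such a bound therefore also holds with any fixed polynomial in $|\nu|$ in place of $a^{|\nu|}$. Second, if a nonincreasing sequence $x_i\ge0$ satisfies $\sum_i x_i^t\le C$ with $t<2$, then $x_i\le Ci^{-1/t}$, and so
$$
\Big(\sum_{i>n}x_i^2\Big)^{1/2}\le Cn^{1/2-1/t}. \tag{2.2}
$$

Let $\mathbb D=\{z\in\mathbb C^d:|z_j|\le R_j\}$. Let $\mathcal A$ be the space of bounded holomorphic functions on the interior of $\mathbb D$ that are real at real points, with the supremum norm $\|\cdot\|_\infty$.

For $\Lambda\ge1$, we call $f\in C^2(\Theta)$ *$\Lambda$-regular* if
$$
|f|\le\Lambda,\qquad|\partial_jf|\le\Lambda q_j,\qquad\|\nabla^2f\|_{\rm op}\le\Lambda\qquad\text{on }\Theta .
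$$
By Cauchy's estimates, every $f\in\mathcal A$ is $C(1+\|f\|_\infty)$-regular.

## 3. Stein variational gradient descent

We use the scalar kernel
$$
k(\theta,\theta')=\prod_j(1-q_j^2\theta_j\theta_j')^{-1}.
$$
Its reproducing kernel Hilbert space $\mathcal K$ has the orthonormal basis $\{q^\nu\theta^\nu\}$. Parseval's identity on the tori $|z_j|=tR_j$, $t\uparrow1$, gives
$$
\|w\|_{\mathcal K}\le\|w\|_\infty\qquad(w\in\mathcal A). \tag{3.1}
$$

To keep the particles in $\Theta$, we use a diagonal matrix-valued kernel [19]. Its space $\mathcal H$ consists of the fields
$$
v_j(\theta)=b_j(1-\theta_j^2)\,w_j(\theta),\qquad\|v\|^2=\sum_j\|w_j\|_{\mathcal K}^2 .
$$
The fields $\phi_{j\nu}=b_j(1-\theta_j^2)q^\nu\theta^\nu\mathbf e_j$ form an orthonormal basis of $\mathcal H$. By (2.1),
$$
\sum_{j,\nu}\sup_\Theta\big(|\phi_{j\nu}|^2+\|\nabla\phi_{j\nu}\|_F^2+|\operatorname{div}\phi_{j\nu}|^2+|\nabla\operatorname{div}\phi_{j\nu}|^2\big)
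\le C\sum_{j,\nu}b_j^2q^{2\nu}(3+|\nu|)^4\le\kappa^2 \tag{3.2}
$$
for a constant $\kappa\ge1$. In particular, $|v|$, $\|\nabla v\|_F$ and $|\operatorname{div}v|$ are at most $\kappa\|v\|$ on $\Theta$.

Given particles $\theta_m$ and vectors $g_m$, $m=1,\dots,M$, the *Stein direction* $Q[g]\in\mathcal H$ is defined by
$$
\langle v,Q[g]\rangle=\frac1M\sum_m\big(\operatorname{div}v(\theta_m)-g_m\cdot v(\theta_m)\big),\qquad v\in\mathcal H. \tag{3.3}
$$
Explicitly,
$$
Q[g]_j(\theta)=\frac{b_j^2(1-\theta_j^2)}{M}\sum_m(\partial_{\theta_j'}-g_{m,j})\big[(1-\theta_j'^2)k(\theta',\theta)\big]_{\theta'=\theta_m}. \tag{3.4}
$$
For $g_m=\nabla\eta(\theta_m)$ we write $Q[\nabla\eta]$. This is the SVGD direction, and its norm is the KSD of the particles. From (3.2),
$$
\|Q[g]-Q[g']\|\le\frac\kappa M\sum_m|g_m-g_m'|,\qquad\|Q[\nabla\eta]\|\le C\Lambda\quad\text{for $\Lambda$-regular }\eta. \tag{3.5}
$$

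The next lemma says that a composition of small total length has a short description, however many factors it has.

**Lemma 3.1.** *There is a constant $\lambda\in(0,1/(5\kappa)]$ with the following properties. Let $\mathcal T$ be the set of all maps $(I+v_n)\circ\dots\circ(I+v_1)$, with $n$ arbitrary, $v_i\in\mathcal H$ and $\sum_i\|v_i\|\le2\lambda$.*

*(i) Every $\Phi\in\mathcal T$ maps $\Theta$ injectively into itself, and $\|\nabla\Phi-I\|_{\rm op}\le1/2$ on $\Theta$.*

*(ii) For each $\epsilon\in(0,1]$ there is a set $\mathcal N\subset\mathcal T$ with $\log|\mathcal N|\le H(\epsilon)$, such that every $\Phi\in\mathcal T$ admits $\Psi\in\mathcal N$ with*
$$
\sum_j|\Phi_j-\Psi_j|\le\epsilon,\qquad|\log\det\nabla\Phi-\log\det\nabla\Psi|\le\epsilon\qquad\text{on }\Theta .
$$
*Here*
$$
H(\epsilon)=\min\big\{C\epsilon^{-p/(1-p)}\log(2/\epsilon),\ C_d\log^{d+1}(2/\epsilon)\big\}\ge1 .
$$

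The proof is given in Appendix A.

A *jitter of size $\tau$* adds to each coordinate of each particle an independent variable $\xi_{m,j}$ with density $(2\tau)^{-1}e^{-|\xi|/\tau}$. The result is then folded into $[-1,1]$ by reflections at $\pm1$. Size $\tau=0$ means no perturbation.

**Algorithm 1 (particle transport with feedback).** Draw $\theta_1^0,\dots,\theta_M^0$ independently from a density $\pi_{\rm in}\le e^D\pi_0$. Set a counter to zero. For $l=0,1,\dots$:

1. Choose $v_l\in\mathcal H$ with $\|v_l\|\le\lambda$. The choice may be any measurable function of the present and past particle positions, and of auxiliary randomness that is independent of the initial particles and the jitters.
2. Move every particle by $I+v_l$, and add $\|v_l\|$ to the counter.
3. If the counter is at least $\lambda$, apply a jitter of size $\tau$ and reset the counter. Call the resulting positions $\theta_m^{l+1}$.

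For initial samples from the prior, $D=0$. We write $\mu^l(f)=M^{-1}\sum_mf(\theta_m^l)$.

## 4. Model reduction

### 4.1. Parametric PDE models

Let $V$ be a real Hilbert space, for instance the high-fidelity finite element space, and let $\mathcal O:V\to\mathbb R^s$ be bounded and linear. The state $u$ and the adjoint $\psi$ solve
$$
A(u,w;\theta)=F(w;\theta),\qquad A(w,\psi;\theta)=(y-\mathcal O(u))^T\Gamma^{-1}\mathcal O(w),\qquad w\in V. \tag{4.1}
$$
A *snapshot* is one evaluation of the pair $U(\theta)=(u(\theta),\psi(\theta))$.

**Assumption 4.1.** The bilinear form $A$ and the linear form $F$ extend holomorphically in the parameter to a neighborhood of $\mathbb D$. There are $a_*,\gamma_*>0$ such that, on the complexification of $V$ and for $z\in\mathbb D$,
$$
\operatorname{Re}A(w,\bar w;z)\ge a_*\|w\|_V^2,\qquad\|A(\cdot,\cdot;z)\|\le\gamma_*,\qquad\|F(\cdot;z)\|_{V'}\le\gamma_* .
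$$

### 4.2. Goal-oriented reduced basis approximations

Let $V_r,W_r\subset V$ be finite-dimensional, possibly zero. Let $u_r\in V_r$ be the Galerkin solution of the state equation. Let $\psi_r\in W_r$ be the Galerkin solution of the adjoint equation with $u_r$ in place of $u$. The residuals are
$$
R_u(w)=A(u_r,w;\theta)-F(w;\theta),\qquad R_\psi(w)=A(w,\psi_r;\theta)-(y-\mathcal O(u_r))^T\Gamma^{-1}\mathcal O(w).
$$
As in [6], we drive the particles with the gradient of the corrected potential
$$
\eta^\Delta(\theta)=\tfrac12\,(y-\mathcal O(u_r))^T\Gamma^{-1}(y-\mathcal O(u_r))+R_u(\psi_r).
$$
This gradient requires only reduced solves [6, Section 4.4]. Our error indicator is
$$
\mathcal R(\theta)=\|R_u\|_{V'}+\|R_\psi\|_{V'} .
$$
Section 6.3 explains why we do not use the indicator $|R_u(\psi_r)|$ of [6].

### 4.3. Adaptive greedy algorithm

For $h\in(0,1]$, let $\hat\theta$ be obtained by rounding each $\theta_j$ toward zero to a multiple of $h/b_j$. Let $\mathcal G_h$ be the set of possible values of $\hat\theta$. For $h=0$, put $\hat\theta=\theta$.

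An *enrichment* selects the first particle $\theta$ that maximizes $\mathcal R$, computes the snapshot $U(\hat\theta)$, and adds its two components to $V_r$ and $W_r$.

**Algorithm 2 (SVRB).** The inputs are $M$, $\delta\in(0,1]$, $\alpha$, $\tau$ and $h$. Draw the particles independently from the prior, and set $V_r=W_r=\{0\}$. For $l=0,1,\dots$:

1. Choose a tolerance $\varepsilon_l\in[\sqrt\delta,\infty]$ by any measurable rule based on the past. Enrich while $\max_m\mathcal R(\theta_m^l)>\varepsilon_l$.
2. Compute $Q_l=Q[\nabla\eta^\Delta]$ and $t_l=\|Q_l\|$.
3. If $t_l\le\delta$, enrich while $\max_m\mathcal R(\theta_m^l)>\sqrt\delta$, and recompute $Q_l$ and $t_l$. If still $t_l\le\delta$, stop and return the particles.
4. Perform steps 2 and 3 of Algorithm 1 with $v_l=\alpha Q_l$.

The value $\varepsilon_l=\infty$ skips an update. Periodic updates and tolerances tied to the progress of SVGD, as proposed in [6], are therefore allowed.

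## 5. Error estimates

### 5.1. A descent lemma for finitely many particles

Consider Algorithm 1 and any sequence of $\Lambda$-regular potentials $\eta_0,\eta_1,\dots$. Let $Q_l=Q[\nabla\eta_l]$, evaluated with the particles of step $l$. Define the path length, the accumulated entropy, and the cost of changing potentials by
$$
\ell_L=\sum_{l<L}\|v_l\|,\qquad E_L=\sum_{l<L}\mu^l\big(\log\det(I+\nabla v_l)\big),\qquad\Sigma_L=\sum_{0<l<L}\mu^l(|\eta_l-\eta_{l-1}|).
$$
Let $Z_L$ be the sum of $M^{-1}\sum_{m,j}q_j|\xi_{m,j}|$ over the jitters in the first $L$ steps.

**Lemma 5.1.** *For every run and every $L$,*
$$
\sum_{l<L}\langle v_l,Q_l\rangle\le E_L+\Sigma_L+\Lambda(2+Z_L)+2\kappa^2\Lambda\sum_{l<L}\|v_l\|^2 .
$$

*Proof.* If $\|B\|_{\rm op}\le1/2$, the series for the logarithm gives $\operatorname{tr}B\le\log\det(I+B)+\|B\|_F^2$. Taylor's formula gives
$$
-\nabla\eta_l\cdot v_l\le\eta_l-\eta_l\circ(I+v_l)+\tfrac\Lambda2|v_l|^2 .
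$$
Hence, by (3.2) and (3.3),
$$
\langle v_l,Q_l\rangle\le\mu^l\big(\eta_l-\eta_l\circ(I+v_l)+\log\det(I+\nabla v_l)\big)+2\kappa^2\Lambda\|v_l\|^2 .
$$
A jitter moves a coordinate by at most $|\xi_{m,j}|$. Replacing $\mu^l(\eta_l\circ(I+v_l))$ by $\mu^{l+1}(\eta_l)$ for all $l<L$ therefore costs at most $\Lambda Z_L$. The remaining potential terms telescope to at most $2\Lambda+\Sigma_L$. ∎

For infinitely many particles, $E_L$ is bounded by $D$, because the uniform distribution maximizes entropy. For finitely many particles, a field chosen after seeing them can expand volume near the particles and contract it elsewhere. The next theorem limits this effect.

**Theorem 5.2.** *Let $\tau,\epsilon\in(0,1]$. For any rule in Algorithm 1, with probability at least $1-e^{-M}$,*
$$
E_L\le D+1+\Big(1+\frac{\ell_L}\lambda\Big)\Big(\frac{H(\epsilon)+1}{M}+\frac{2\epsilon}\tau\Big)\qquad\text{for all }L. \tag{5.1}
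$$

*Proof.* **The jitter kernel.** A jitter has the one-particle transition density
$$
J(x,y)=\prod_j\frac1{2\tau}\sum_{n\in\mathbb Z}\Big(e^{-|y_j-x_j+4n|/\tau}+e^{-|2-x_j-y_j+4n|/\tau}\Big).
$$
It is symmetric, and each exponential has a Lipschitz logarithm. Thus
$$
\int_\Theta J(x,y)\,dx=1,\qquad J(x',y)\ge e^{-\|x-x'\|_1/\tau}J(x,y). \tag{5.2}
$$

**Blocks.** Condition on the auxiliary randomness and fix a horizon $L_0\ge1$. Let $L$ be the first index at which (5.1) fails, or $L_0$ if that is smaller. Stop after $L$ steps, and apply a final jitter if the last step did not trigger one.

The jitters divide the steps into $K\le1+\ell_L/\lambda$ blocks. The composition $\Phi_i$ of the maps in block $i$ belongs to $\mathcal T$. For $i>K$, put $\Phi_i=I$ and continue to apply jitters.

Let $Y_0$ be the initial configuration and $Y_i$ the configuration after jitter $i$. Between jitters, both the motion and the decision to stop are deterministic. Hence $\Phi_i$ is a function of $Y_0,\dots,Y_{i-1}$. For each fixed $n$, the vector $(Y_0,\dots,Y_n)$ therefore has density
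$$
P_n(y)=\prod_{m=1}^M\pi_{\rm in}(y_{0,m})\prod_{i=1}^nJ\big(\Phi_i(y_{i-1,m}),y_{i,m}\big).
$$

**Reversed paths.** Take $\mathcal N$ from Lemma 3.1. For a fixed sequence $\Psi\in\mathcal N^n$, define
$$
\widetilde P_\Psi(y)=\prod_{m=1}^M\pi_0\prod_{i=1}^nJ\big(\Psi_i(y_{i-1,m}),y_{i,m}\big)\det\nabla\Psi_i(y_{i-1,m}).
$$
Integrate in the order $y_0,y_1,\dots,y_n$, substituting $x=\Psi_i(y_{i-1,m})$. Injectivity and (5.2) show that $\int\widetilde P_\Psi\le1$. Consequently,
$$
S=\sum_{n\ge1}(2|\mathcal N|)^{-n}\sum_{\Psi\in\mathcal N^n}\frac{\widetilde P_\Psi}{P_n}(Y_0,\dots,Y_n)
$$
has expectation at most one. By Markov's inequality, $S\le e^M$ with probability at least $1-e^{-M}$.

**Comparison.** On this event, retain the single term with $n=K$ in which each $\Psi_i$ approximates the realized $\Phi_i$ as in Lemma 3.1. The chain rule gives
$$
\sum_{i\le K}\sum_m\log\det\nabla\Phi_i(Y_{i-1,m})=ME_L .
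$$
Using (5.2) and $\pi_{\rm in}\le e^D\pi_0$, we obtain
$$
M\ge\log S\ge-K\big(H(\epsilon)+\log2\big)-MD+ME_L-KM\epsilon-KM\epsilon/\tau .
$$
So (5.1) holds at $L$, and hence it has not failed up to $L_0$. Let $L_0\to\infty$. ∎

**Theorem 5.3 (descent lemma).** *Let $\Lambda\ge1$ and $\rho\in(0,1]$, and suppose that*
$$
0<\tau\le\rho/\Lambda,\qquad M\ge H(\rho\tau)/\rho. \tag{5.3}
$$
*For any rule in Algorithm 1, the following holds with probability at least $1-2e^{-M}$. For all $L$ and all sequences of $\Lambda$-regular potentials,*
$$
\sum_{l<L}\langle v_l,Q_l\rangle\le D+\Sigma_L+C_0\Big(\Lambda+\Lambda\sum_{l<L}\|v_l\|^2+\rho\sum_{l<L}\|v_l\|\Big). \tag{5.4}
$$
*The constant $C_0\ge1$ depends only on $p,R_*,N_*$.*

*Proof.* Theorem 5.2 with $\epsilon=\rho\tau$ gives $E_L\le D+1+4\rho(1+\ell_L/\lambda)$.

Let $\zeta_i=\sum_{m,j}q_j|\xi_{m,j}|$ for jitter $i$. Since
$$
\mathbb E\,e^{q_j|\xi_{m,j}|/(2\tau)}=(1-q_j/2)^{-1}\le e^{q_j},
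$$
the sequence $\exp\sum_{i\le n}\big(\zeta_i/(2\tau)-MN_*\big)$ is a nonnegative supermartingale starting from one. By the maximal inequality, it never exceeds $e^M$, except on an event of probability at most $e^{-M}$. The first $L$ steps contain at most $\ell_L/\lambda$ jitters, so $\Lambda Z_L\le2\rho(1+N_*\ell_L/\lambda)$.

Neither event involves the potentials. Insert both bounds in Lemma 5.1. ∎

The finite-particle term in (5.4) is proportional to the length of the path. In the joint entropy argument of [3], it is proportional to the elapsed time. Near convergence the particles move slowly, and this is what permits rates better than $M^{-1/2}$. With $\tau=\rho/\Lambda$, condition (5.3) holds if
$$
M\ge C\Lambda^{p/(1-p)}\rho^{-(1+p)/(1-p)}\log(2\Lambda/\rho).
$$

**Corollary 5.4 (arbitrary gradient errors).** *Assume (5.3). Let $\eta$ be $\Lambda$-regular, $0<\alpha\le c/\Lambda$, and $\gamma\in(0,1]$. Let vectors $g_m^l$ be produced by any feedback rule, with*
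$$
e_l:=\frac1M\sum_m|g_m^l-\nabla\eta(\theta_m^l)|\le1 .
$$
*Put $\widetilde Q_l=Q[g^l]$, and run Algorithm 1 with one of the following updates:*

- *$v_l=\alpha P_l\widetilde Q_l$, where the self-adjoint operators $\gamma I\le P_l\le I$ are chosen by any feedback rule;*
- *$v_l=(1-\gamma)v_{l-1}+\gamma\alpha\widetilde Q_l$, where $v_{-1}=0$.*

*Then, with probability at least $1-2e^{-M}$, the exact directions $Q_l=Q[\nabla\eta]$ satisfy*
$$
\frac1L\sum_{l<L}\|Q_l\|^2\le\frac C{\gamma^2}\Big(\frac{D+\Lambda}{\alpha L}+\rho^2+\frac1L\sum_{l<L}e_l^2\Big)\qquad\text{for all }L\ge1. \tag{5.5}
$$

*Proof.* For small $c$, (3.5) ensures $\|v_l\|\le\lambda$, and $C_0\Lambda\alpha\le1/4$. With sums over $l<L$, both updates satisfy
$$
\tfrac14\gamma^2\alpha\sum\|\widetilde Q_l\|^2\le X:=\alpha^{-1}\sum\|v_l\|^2\le\sum\langle v_l,\widetilde Q_l\rangle .
$$
For the first update, this follows from $\gamma^2I\le P_l^2\le P_l$. For the second, use $\gamma\alpha\widetilde Q_l=v_l-(1-\gamma)v_{l-1}$ and $\sum\langle v_l,v_{l-1}\rangle\le\sum\|v_l\|^2$.

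Now (3.5) and (5.4), with $\Sigma_L=0$, give
$$
X\le D+C_0\Lambda+\tfrac14X+\sum(C_0\rho+\kappa e_l)\|v_l\|\le D+C_0\Lambda+\tfrac12X+\alpha\sum(C_0\rho+\kappa e_l)^2 .
$$
The claim follows since $\|Q_l\|\le\|\widetilde Q_l\|+\kappa e_l$. ∎

For $\gamma=1$, both updates are SVGD with inexact gradients. The errors need not be smooth, unbiased or independent, and the potential need not be analytic.

### 5.2. Error estimates for posterior expectations

The Stein discrepancy for a surrogate controls expectations under the true posterior. Beyond a uniform bound, only the values of the surrogate error at the particles enter.

**Lemma 5.5.** *Let $\eta,\tilde\eta\in\mathcal A$ have norms at most $\Lambda_*$. For any particles in $\Theta$, with empirical measure $\mu$, and any $f\in\mathcal A$,*
$$
|\mu(f)-\mu_y(f)|\le Ce^{2\Lambda_*}\|f\|_\infty\Big(\|Q[\nabla\tilde\eta]\|+\mu(|\eta-\tilde\eta|)\Big).
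$$

*Proof.* Put $G=(f-\mu_y(f))e^{-\eta}$. It has prior mean zero, and $\|G\|_\infty\le2e^{\Lambda_*}\|f\|_\infty$. Let $G_j$ be its prior average over the coordinates $j+1,\dots,d$, so that $G_0=0$ and $G_d=G$. Define
$$
X_j(z)=\int_{-1}^{z_j}(G_j-G_{j-1})(z_1,\dots,z_{j-1},t)\,dt .
$$
Then $\operatorname{div}X=G$ and $|X_j|\le2(R_j+1)\|G\|_\infty$. Moreover, $X_j$ vanishes at $z_j=\pm1$. Hence $X_j/(1-z_j^2)$ is holomorphic, and the maximum principle in $z_j$ bounds it by $2\|G\|_\infty/(R_j-1)$.

By (3.1), the field $v=e^{\tilde\eta}X$ belongs to $\mathcal H$, with
$$
\|v\|^2\le Ce^{4\Lambda_*}\|f\|_\infty^2\sum_jq_j^2/b_j^2\le CN_*e^{4\Lambda_*}\|f\|_\infty^2 .
$$
It satisfies
$$
\operatorname{div}v-\nabla\tilde\eta\cdot v=(f-\mu_y(f))\,e^{\tilde\eta-\eta}.
$$
By (3.3), the particle average of the right side is at most $\|v\|\,\|Q[\nabla\tilde\eta]\|$ in absolute value. To conclude, use $|e^{\tilde\eta-\eta}-1|\le e^{2\Lambda_*}|\tilde\eta-\eta|$ on $\Theta$. ∎

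### 5.3. Error estimates for the reduced basis

From now on Assumption 4.1 holds, and constants may also depend on $a_*$, $\gamma_*$, $\|\mathcal O\|$, $|y|$ and $\|\Gamma^{-1}\|$. They do not depend on $\dim V$ or on the reduced spaces.

**Lemma 5.6.** *There are constants $\Lambda_*,B,C_1$ with the following properties. The potentials $\eta$ and $\eta^\Delta$ belong to $\mathcal A$ and have norms at most $\Lambda_*$. The map $U$ is holomorphic and bounded by $B$ on $\mathbb D$. On $\Theta$, the distance $d_r(\theta)=\operatorname{dist}(U(\theta),V_r\times W_r)$ satisfies*
$$
C_1^{-1}d_r\le\mathcal R\le C_1d_r,\qquad|\eta-\eta^\Delta|\le Cd_r^2. \tag{5.6}
$$

*Proof.* Assumption 4.1 is inherited by the complexification of every real subspace. By the Lax–Milgram theorem, $u,\psi,u_r,\psi_r$ are uniformly bounded on $\mathbb D$. They are holomorphic because operator inversion is. This proves the first claims.

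Put $e_u=u-u_r$ and $e_\psi=\psi-\psi_r$. Then
$$
R_u(w)=-A(e_u,w),\qquad R_\psi(w)=-A(w,e_\psi)-\mathcal O(e_u)^T\Gamma^{-1}\mathcal O(w).
$$
Coercivity and continuity make $\mathcal R$ equivalent to $\|e_u\|_V+\|e_\psi\|_V$. Since $R_u$ vanishes on $V_r$ and $R_\psi$ on $W_r$, Céa's argument gives
$$
\|e_u\|_V\le C\operatorname{dist}(u,V_r),\qquad\|e_\psi\|_V\le C\big(\operatorname{dist}(\psi,W_r)+\|e_u\|_V\big).
$$
This proves the first part of (5.6). Expanding the quadratic potential gives the identity of [6, Section 5.2],
$$
\eta-\eta^\Delta=-A(e_u,e_\psi)-\tfrac12\,\mathcal O(e_u)^T\Gamma^{-1}\mathcal O(e_u),
$$
which proves the second part. ∎

Let $\mathsf d_n$ be the Kolmogorov $n$-width of $U(\Theta)$ in $V\times V$. Bounds of the following kind are standard; see [7].

**Lemma 5.7.** *We have $\mathsf d_n\le Cn^{-1/p'}$ and $\mathsf d_n\le C_de^{-cn^{1/d}}$. For $h\in(0,1]$ and $\theta\in\Theta$,*
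$$
\|U(\theta)-U(\hat\theta)\|\le Ch,\qquad\log|\mathcal G_h|\le N_*h^{-p'}\log(3/h).
$$

*Proof.* Parseval's identity gives $U=\sum_\nu U_\nu q^\nu\theta^\nu$ with $\sum_\nu\|U_\nu\|^2\le B^2$. Keeping the $n$ largest $q^\nu$ gives the first width bound, by (2.1), (2.2) and the Cauchy–Schwarz inequality. Keeping the at most $(N+1)^d$ indices with $|\nu|\le N$ leaves an error $Ca^{-N/2}$, which gives the second.

For a direction $x\in\mathbb R^d$, we have on $\Theta$
$$
\|\partial_xU\|^2\le B^2\sum_\nu q^{2\nu}|\nu|\sum_j\nu_jx_j^2\le C\sum_jq_j^2x_j^2 .
$$
For $x=\theta-\hat\theta$, the last sum is at most $h^2\sum_jq_j^2/b_j^2\le N_*h^2$.

Finally, $\hat\theta_j=0$ unless $b_j\ge h$. At most $N_*h^{-p'}$ coordinates satisfy this, and each takes at most $3/h$ values. ∎

The next lemma holds for every trajectory of the particles.

**Lemma 5.8.** *Let $h\le c\sqrt\delta$, and let $\eta_l$ be the corrected potential used in step $l$ of Algorithm 2. The total number $N_r$ of snapshots satisfies*
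$$
N_r\le\min\big\{C\delta^{-p/(2-p)}\log(2/\delta),\ C_d\log^d(2/\delta)\big\}. \tag{5.7}
$$
*Also, $N_r\le Cn\log(2/\delta)$ for every $n\ge1$ with $\mathsf d_n\le c\sqrt\delta$. Moreover, $\Sigma_L\le C$ for all $L$.*

*Proof.* Consider $N$ vectors in $U(\Theta)$, each at distance at least $t\in(0,B]$ from the span of its predecessors. Their Gram determinant is at least $t^{2N}$. Suppose $1\le n<N$ and $\mathsf d_n\le w$. The $n$ largest eigenvalues of the Gram matrix sum to at most $NB^2$, and the others to at most $Nw^2$. As in [9], the arithmetic–geometric mean inequality yields
$$
t^{2N}\le\Big(\frac{NB^2}n\Big)^n\Big(\frac{Nw^2}{N-n}\Big)^{N-n}\le2^NB^{2n}w^{2(N-n)} .
$$
Taking $w=t/4$ or $w=t^2/(2B)$ gives
$$
N\le n\log(4B/t)\quad\text{if }\mathsf d_n\le t/4,\qquad N\le2n\quad\text{if }\mathsf d_n\le t^2/(2B). \tag{5.8}
$$
These bounds are trivial for $N\le n$.

Let $r_i>\sqrt\delta$ be the largest value of $\mathcal R$ at the particles just before enrichment $i$. By (5.6) and Lemma 5.7, for small $c$ the new snapshot is at distance at least $r_i/(2C_1)$ from $V_r\times W_r$. This space contains all earlier snapshots. We may therefore apply (5.8) to the subsequence with $r_i\ge r$, taking $t=r/(2C_1)$.

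The choice $r=\sqrt\delta$ and Lemma 5.7 give the bounds on $N_r$. For general $r$ we obtain
$$
\#\{i:r_i\ge r\}\le Cr^{-p'}\log(8C_1B/r)\qquad(0<r\le2C_1B),
$$
and no $r_i$ exceeds $2C_1B$. Since $p'<2$,
$$
\sum_ir_i^2=\int_0^\infty2r\,\#\{i:r_i\ge r\}\,dr\le C .
$$

An enrichment cannot increase $d_r$. By (5.6), both before and after enrichment $i$ we thus have $|\eta-\eta^\Delta|\le Cr_i^2$ at every current particle. Hence $\Sigma_L\le C\sum_ir_i^2\le C$. ∎

Thus all the changes of the surrogate together add only a constant to the descent inequality, whatever the update schedule.

### 5.4. Convergence and cost of SVRB

**Theorem 5.9.** *Under Assumptions 2.1 and 4.1 there are constants $\alpha,c,C>0$, independent of $d$ and $\dim V$, with the following property. Let $\delta\in(0,1]$. Run Algorithm 2, with any tolerance rule, in one of two settings.*

*(a) Without jitter: $\tau=0$, $h=c\sqrt\delta$, and $M\ge C\delta^{-2}$.*

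*(b) With jitter: $\tau=c\delta$, $0\le h\le c\sqrt\delta$, and*
$$
M\ge\min\big\{C\delta^{-(1+p)/(1-p)}\log(2/\delta),\ C_d\,\delta^{-1}\log^{d+1}(2/\delta)\big\}.
$$

*Then, with probability at least $1-2e^{-M}$, the algorithm stops after at most $C\delta^{-2}$ steps. The number of snapshots always satisfies (5.7). Whenever the algorithm stops, the returned particles satisfy*
$$
\Big|\frac1M\sum_{m=1}^Mf(\theta_m)-\int f\,d\mu_y\Big|\le C\delta\,\|f\|_\infty\qquad\text{for all }f\in\mathcal A. \tag{5.9}
$$

*Proof.* The snapshot count is Lemma 5.8. At termination, $\|Q[\nabla\eta^\Delta]\|\le\delta$, and (5.6) gives $|\eta-\eta^\Delta|\le C\delta$ at the particles. Lemma 5.5 then gives (5.9).

It remains to bound the number of steps. By Lemma 5.6, all corrected potentials are $\Lambda$-regular with one constant $\Lambda$. We take $\alpha$ to be a sufficiently small multiple of $1/\Lambda$. In particular, $\|\alpha Q[\nabla\eta^\Delta]\|\le\lambda$ for every configuration and all reduced spaces. Every step that is performed has $t_l>\delta$.

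*Setting (b).* Put $\rho=\delta/(4C_0)$. The hypotheses on $\tau$ and $M$ imply (5.3). Set $v_l=0$ after termination, so that Theorem 5.3 applies. On its event, if $L$ steps are performed, Lemma 5.8 gives
$$
\alpha\sum_{l<L}t_l^2\le C+C_0\Lambda\alpha^2\sum_{l<L}t_l^2+\frac{\alpha\delta}4\sum_{l<L}t_l\le C+\frac\alpha2\sum_{l<L}t_l^2. \tag{5.10}
$$
Hence $L\delta^2\le C$.

*Setting (a).* First fix one corrected potential $\tilde\eta$. Index the basis of $\mathcal H$ by a single letter $\beta$, and put $S_\beta=\operatorname{div}\phi_\beta-\nabla\tilde\eta\cdot\phi_\beta$. One step is the map $T:\Theta^M\to\Theta^M$ given by
$$
T(\theta_1,\dots,\theta_M)_i=\theta_i+v(\theta_i),\qquad v=\frac\alpha M\sum_\beta\sum_mS_\beta(\theta_m)\,\phi_\beta .
$$
Its Jacobian matrix is $\operatorname{diag}\big(I+\nabla v(\theta_i)\big)+\alpha\mathbf B$, where
$$
\mathbf B=\frac1M\sum_\beta\big(\phi_\beta(\theta_i)\big)_i\,\big(\nabla S_\beta(\theta_m)\big)_m^T .
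$$
By (3.2) and the Cauchy–Schwarz inequality, this sum of rank-one matrices has trace norm at most $C\Lambda$. For small $\alpha$ it follows that $\|\nabla T-I\|_{\rm op}\le1/2$, so $T$ is injective on the convex set $\Theta^M$.

On matrices within $1/2$ of the identity in operator norm, $\log\det$ is $2$-Lipschitz for the trace norm. Therefore
$$
\log\det\nabla T\ge\sum_i\log\det\big(I+\nabla v(\theta_i)\big)-C_2\alpha. \tag{5.11}
$$

Let $L_0=\lceil C_3\delta^{-2}\rceil$, with $C_3$ chosen below. A *history* is a list of pairs, each consisting of a step number less than $L_0$ and a snapshot parameter in $\mathcal G_h$, whose length obeys (5.7). By Lemma 5.7, the logarithm of the number of histories is at most
$$
C\delta^{-p'/2}\log(2/\delta)\,\log(1+L_0|\mathcal G_h|)\le C\delta^{-p'}\log^2(2/\delta)\le M .
$$
The last inequality uses $p'<2$ and holds if the constant in (a) is large enough.

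A history prescribes the potentials of all $L_0$ steps. It thus defines a nonrandom injective map $T_{L_0-1}\circ\dots\circ T_0$ of $\Theta^M$ into itself. The initial configuration is uniform, so the Jacobian determinant of this map has expectation at most one. It exceeds $e^{2M}$ with probability at most $e^{-2M}$.

By a union bound and (5.11), with probability at least $1-e^{-M}$ the run prescribed by every history satisfies
$$
E_{L_0}\le2+C_2\alpha L_0/M .
$$
If Algorithm 2 performs $L_0$ steps, it coincides with the run prescribed by its own history. Lemma 5.1 with $Z_{L_0}=0$, together with Lemma 5.8, then gives
$$
\tfrac12\alpha\delta^2L_0\le\tfrac12\alpha\sum_{l<L_0}t_l^2\le C_4+C_2\alpha L_0/M ,
$$
where $C_2$ and $C_4$ do not depend on $C_3$. For $M\ge4C_2\delta^{-2}$ this forces $L_0\le4C_4/(\alpha\delta^2)$. Choosing $C_3>4C_4/\alpha$ gives a contradiction. ∎

**Remark 5.10.** In setting (b), inequality (5.10) and $t_l>\delta$ give $\ell_L\le C/\delta$. There are thus $O(1/\delta)$ jitters of size $O(\delta)$. Their total variance per coordinate is $O(\delta)$, so the added diffusion vanishes as the accuracy increases.

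**Remark 5.11.** The bounds of Section 5.1 are polynomial in $\Lambda$. The constant in (5.9) contains the factor $e^{2\Lambda_*}$ from Lemma 5.5, and so it deteriorates for small observation noise. The count (5.7) covers the parameter-dependent high-fidelity solves. It excludes the reduced solves, the kernel sums, and the parameter-independent Riesz solves used for $\mathcal R$, whose cost does depend on $d$.

## 6. Examples

### 6.1. A diffusion problem

Consider $-\nabla\cdot(a(\theta)\nabla u)=g$ on a bounded domain, with homogeneous Dirichlet conditions and observations that are bounded on $H_0^1$. Let
$$
a(\theta)=a_0+\sum_{j=1}^d\theta_ja_j,\qquad\|a_j\|_{L^\infty}\le Cj^{-\sigma},\qquad\sum_{j\ge1}\|a_j\|_{L^\infty}<\operatorname{ess\,inf}a_0 ,
$$
with $a_0$ bounded and $\sigma>2$. Given $p\in(1/(\sigma-1),1)$, choose $t\in(1/p,\sigma-1)$ and $R_j=1+cj^t$. For small $c$, we have $\sum_jR_j\|a_j\|_{L^\infty}<\operatorname{ess\,inf}a_0$. Assumptions 2.1 and 4.1 then hold uniformly in $d$ and in the conforming finite element space.

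Theorem 5.9 covers all polynomials in the parameters and in bounded linear functionals of the state. Letting $p$ approach $1/(\sigma-1)$, we obtain, for every $\epsilon>0$, $O(\delta^{-1/(2\sigma-3)-\epsilon})$ snapshots and, with jitter, $O(\delta^{-\sigma/(\sigma-2)-\epsilon})$ particles. The particle count improves on the Monte Carlo order for $\sigma>4$.

### 6.2. Failure without jitter

**Proposition 6.1.** *Let $d=2$ and $\eta=0$, and let $\alpha$ be as in Corollary 5.4 with $\Lambda=1$. For every $M$ and $\epsilon\in(0,1]$, there are a bounded initial density and a feedback rule with the following properties. The gradient errors are at most $\epsilon$ in the first step and zero afterwards. With probability at least $1/2$, SVGD without jitter satisfies $\|Q_l\|\ge b_2q_2$ for all $l\ge1$.*

*Proof.* If all particles lie on the line $\theta_2=0$, then $Q[0]_2$ vanishes on that line, by (3.4). Exact SVGD therefore keeps them there. Testing (3.3) with the unit vector $\phi_{2,(0,1)}$ shows that every such configuration has $\|Q[0]\|\ge b_2q_2$.

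Take $\theta_m^0=(x_m,tz_m)$, where the $x_m$ and $z_m$ are independent and uniform on $[-1,1]$. Use $g_m^0=(0,\gamma_m)$. By (3.4), the requirement that the first step put all particles on the line is a linear system for $(\gamma_m)$.

As $t\to0$, its right side tends to zero. Its matrix tends to a nonzero multiple of $\big((1-q_1^2x_ix_m)^{-1}\big)_{i,m}$, which is positive definite when the $x_m$ are distinct. The solution thus tends to zero almost surely. For small $t>0$, with probability at least $1/2$, it exists and satisfies $\max_m|\gamma_m|\le\epsilon$. Use it on this event, and use $g^0=0$ otherwise. ∎

Taking $\rho$ small, $M$ as in (5.3), and $L\to\infty$ shows that (5.5) fails without jitter. Theorem 5.9(a) escapes this example because a reduced basis extracts only a limited amount of information from the particles.

### 6.3. Failure of the dual-weighted residual as an indicator

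Let $A$ be symmetric, let $F$ be independent of $\theta$, and take the single observation $\mathcal O=F$. Then (4.1) gives $\psi=\Gamma^{-1}(y-F(u))\,u$. Spaces built from snapshots therefore satisfy $W_r\subset V_r$, and Galerkin orthogonality gives $R_u(\psi_r)=0$ for every $\theta$.

A greedy algorithm driven by $|R_u(\psi_r)|$ never adds a second snapshot. Yet the output error $F(u)-F(u_r)=A(e_u,e_u)$ is positive whenever $u(\theta)\notin V_r$. A general convergence theorem thus needs a different indicator, although $R_u(\psi_r)$ remains useful as a correction.

## 7. Conclusion

We proved a descent lemma for finitely many particles moved on a cube by analytic fields. It holds under arbitrary feedback, provided the particles receive occasional small perturbations. For holomorphic coercive problems with a uniform prior, it leads to a joint bound on the particles, iterations and snapshots of a self-trained reduced basis method, with constants independent of the dimension. The unperturbed method with rounded snapshot parameters attains the Monte Carlo order, and the perturbed method improves on it when $p<1/3$. Because the corrected potential has a quadratic error, the reduced spaces need only accuracy $\sqrt\delta$, and only at the final particles.

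Several questions remain open: (i) the optimal dependence of the particle count on $p$; (ii) dimension-independent versions for Gaussian priors; (iii) conditions under which the constant in (5.9) is polynomial in the inverse noise level; and (iv) whether the unperturbed self-trained method also improves on the Monte Carlo order.

## Appendix A. Proof of Lemma 3.1

Write $v_{i,j}=b_j(1-\theta_j^2)w_{i,j}$ for the components of the fields that define $\Phi$. We decrease $\lambda$ several times.

**Real estimates.** For $|t|\le1/2$, the map $x\mapsto x+t(1-x^2)$ preserves $[-1,1]$. By (2.1), $|b_jw_{i,j}|\le C\|v_i\|$ on $\Theta$. Each $I+v_i$ therefore preserves $\Theta$ when $\lambda$ is small. The chain rule gives
$$
\|\nabla\Phi-I\|_{\rm op}\le e^{2\kappa\lambda}-1\le\tfrac12 .
$$
Since $\Theta$ is convex, $\Phi$ is injective. This proves (i).

**Holomorphic extension.** Put $R_j'=1/b_j\ge R_*^{1/2}$ and $R_j''=(1+R_j')/2$. Let $\mathbb D'$ and $\mathbb D''$ be the corresponding closed polydiscs. Since $(q_jR_j')^2=q_j^p$, the Cauchy–Schwarz inequality and (2.1) give $|w|\le C\|w\|_{\mathcal K}$ on $\mathbb D'$. Thus
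$$
|v_{i,j}|\le CR_j'\|w_{i,j}\|_{\mathcal K}\qquad\text{on }\mathbb D' .
$$
Put $s_j=\sum_i\|w_{i,j}\|_{\mathcal K}$. Minkowski's inequality gives $(\sum_js_j^2)^{1/2}\le2\lambda$.

Also $R_j'-R_j''\ge cR_j'$. For small $\lambda$, induction over the factors shows that orbits starting in $\mathbb D''$ stay in $\mathbb D'$. Hence $\Phi$ is holomorphic on $\mathbb D''$, with
$$
|\Phi_j(z)-z_j|\le CR_j's_j .
$$

No factor changes the $j$th coordinate when it equals $\pm1$. Therefore
$$
W_j(z)=\frac{\Phi_j(z)-z_j}{b_j(1-z_j^2)}
$$
is holomorphic. On $|z_j|=R_j''$ we have $|1-z_j^2|\ge c(R_j')^2$, so the maximum principle gives $|W_j|\le Cs_j$ on $\mathbb D''$.

Put $\tilde q_j=1/R_j''$. Parseval's identity now yields, for small $\lambda$,
$$
\Phi-I=\sum_{j,\nu}c_{j\nu}\,b_j(1-\theta_j^2)\,\tilde q^\nu\theta^\nu\mathbf e_j,\qquad c_{j\nu}\in\mathbb R,\qquad\sum_{j,\nu}c_{j\nu}^2\le1. \tag{A.1}
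$$

**Covering.** Define
$$
\|X\|_*=\sum_j\sup_\Theta|X_j|+\sum_{i,j}\sup_\Theta|\partial_iX_j| .
$$
The field multiplying $c_{j\nu}$ in (A.1) has norm at most $\omega_{j\nu}=b_j\tilde q^\nu(3+|\nu|)$. The numbers $\tilde q_j$ are bounded away from one, and $\tilde q_j\le2b_j$. The computation (2.1), applied to $\tilde q$ and $p'$, therefore gives $\sum_{j,\nu}\omega_{j\nu}^{p'}\le C$. In particular, $\sum_{j,\nu}\omega_{j\nu}^2\le C$.

Keep the $n$ indices with the largest $\omega_{j\nu}$. By (2.2), the rest of (A.1) has $\|\cdot\|_*$-norm at most
$$
Cn^{1/2-1/p'}=Cn^{-(1-p)/p}.
$$
This is at most $\epsilon/8$ for some $n\le C\epsilon^{-p/(1-p)}$. Alternatively, the geometric factor in (2.1) shows that it suffices to keep the indices with $|\nu|\le C\log(2/\epsilon)$. There are $n\le C_d\log^d(2/\epsilon)$ of these.

Partition the unit ball of $\mathbb R^n$ into at most $(C/\epsilon)^n$ sets of diameter at most $c\epsilon$. For small $c$, two maps in $\mathcal T$ whose retained coefficients lie in the same set differ by at most $\epsilon/2$ in $\|\cdot\|_*$. Form $\mathcal N$ by choosing one map of $\mathcal T$ for each set that occurs.

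Finally, on the convex set $\{X:\|X-I\|_{\rm op}\le1/2\}$, the derivative of $\log\det$ in a direction $Y$ satisfies
$$
|\operatorname{tr}(X^{-1}Y)|\le2\sum_{i,j}|Y_{ij}| .
$$
The log-determinants of the two maps thus differ by at most $\epsilon$. This proves (ii). ∎
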